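# The Exact Convergence Rate of Partial Policy Iteration for $L_1$-Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration terminates on ordinary Markov decision processes (MDPs) and on sa-rectangular robust MDPs. On s-rectangular robust MDPs, its known guarantee is only that of value iteration: linear convergence at the rate of the discount factor $\gamma$. We determine the true worst-case rate for weighted $L_1$ ambiguity sets. If the budget lets nature move a probability mass of at most $\tau$, the rate is $\rho=\gamma\tau/(1-\gamma+\gamma\tau)$. With $m$ evaluation steps per improvement, it is $\rho+(1-\rho)\gamma^m(1-\tau)^m$. The upper bounds need no nondegeneracy assumption. They hold up to a delay that is polynomial in the numbers of states and actions and in $1/(1-\gamma)$, and independent of the rewards and nominal probabilities. Instances with three states and two actions show that neither rate can be improved.

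## 1 Introduction

A robust Markov decision process (RMDP) judges a policy by its return under the worst transition probabilities in an ambiguity set (Iyengar, 2005; Nilim and El Ghaoui, 2005). In an *s-rectangular* $L_1$ set, nature has one budget per state and must divide it among the actions before seeing which action is taken. Optimal policies are then randomized in general (Wiesemann et al., 2013).

Ho et al. (2020) solve these models by *partial policy iteration* (PPI), which alternates greedy improvement with increasingly accurate evaluation. They prove that PPI converges at the rate $\gamma$ of value iteration, and in their experiments it is considerably faster. Their bound does not involve the budget. At budget zero, however, the model is an ordinary MDP, where policy iteration is Newton's method and terminates. This raises a question: *how much of the speed of policy iteration survives a given budget?*

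Let $\tau$ bound the probability mass that nature can move. For an unweighted budget $\kappa\le2$, this is $\tau=\kappa/2$. We show that the worst-case rates with exact evaluation and with $m$ evaluation steps are exactly

$$
\rho=\frac{\gamma\tau}{1-\gamma+\gamma\tau}
\qquad\text{and}\qquad
\rho_m=\rho+(1-\rho)\,\gamma^m(1-\tau)^m. \tag{1}
$$

The formula gives $\gamma$ for value iteration ($m=1$) and for an unrestricted nature ($\tau=1$). As $\tau\to0$, it gives the classical rate $\gamma^m$ of modified policy iteration.

The loss of speed has a simple cause. A randomized greedy policy makes nature indifferent among several divisions of its budget. Evaluating the policy changes the values and breaks this indifference. Improvement and evaluation therefore use different transition probabilities, however close the iterates are to the optimum.

Our first contribution is the upper bound. It is not merely local: the optimality gap falls like $\rho_m^{k-K}$, where the delay $K$ is explicit and does not depend on the rewards or the nominal probabilities. The strongly polynomial analyses of policy iteration eliminate actions one at a time, which does not suffice when optimal policies are randomized. We instead round greedy policies, and show that the rounding works outside polynomially many scales of the optimality gap.

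Our second contribution is a matching lower bound for every $\gamma$, $\tau$ and $m$. In the worst case, one exact policy iteration is worth at most $1/\tau$ value iterations, and evaluation steps beyond a small multiple of $1/(1-\gamma+\gamma\tau)$ bring almost no gain. We also show that no bound in terms of $S$, $A$ and $\gamma$ limits the number of iterations needed to find an optimal policy, even when that policy is deterministic.

Our third contribution extends the analysis to other convex s-rectangular sets. There the asymptotic rate is bounded in terms of the distance between nature's best responses to an optimal policy. If the best response is unique, policy iteration converges superlinearly.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the upper bound and reduces it to a comparison of two policies, which Sections 5 and 6 carry out. Section 7 proves the lower bounds, and Section 8 concludes. Other ambiguity sets are treated in Appendix A.

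**Notation.** Inequalities and maxima of vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $\Delta^n$ is the probability simplex in $\mathbb R^n$. We write $\|\cdot\|$ for the $L_\infty$-norm and $\|x\|_{1,w}=\sum_iw_i|x_i|$. The total variation distance is $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. We often use that $|h^\top(p-p')|\le \mathrm{TV}(p,p')\,\|h\|$ for distributions $p,p'$ and $h\ge0$. The horizon is $H=1/(1-\gamma)$.

## 2 Related Work

For ordinary MDPs, Puterman and Brumelle (1979) identify policy iteration with Newton's method, and Puterman and Shin (1978) analyze the $m$-step variant. The fast local rates in this theory rely on convergence of the transition matrices. At a fixed discount factor, policy iteration is strongly polynomial for MDPs (Ye, 2011) and turn-based games (Hansen et al., 2013). The same holds for sa-rectangular RMDPs with $L_\infty$, $L_1$ and weighted $L_1$ sets (Asadi et al., 2026a,b; Zhong and Ye, 2026). We take from these works the idea that a geometrically decreasing error can stay near a given scale only briefly.

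For s-rectangular sets, Zhong and Ye (2026) give a rational instance with an irrational optimal policy, so exact termination cannot be expected in general. Robust policy iteration is here the method of Hoffman and Karp (1966) for concurrent games. Its $m$-step variant is due to van der Wal (1978) for games, and to Kaufman and Schaefer (2013), as robust modified policy iteration (RMPI), for sa-rectangular RMDPs. Hansen et al. (2011) show that strategy iteration can be extremely slow in undiscounted concurrent games.

The closest result to ours is the rate $\gamma$ of Ho et al. (2020), who also note that the effect of $m$ is not well understood. We know of no earlier budget-dependent rate, or matching lower bound, for either algorithm. Our proof uses their decomposition of the Bellman operator into response functions and their description of nature's moves by donors and receivers. The linear bound on the number of pieces of a response function is due to Ho et al. (2026).

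Other algorithms are not subject to our lower bound. The Newton method of Pollatschek and Avi-Itzhak (1969) freezes nature during evaluation. It can cycle, and Badger et al. (2025) give a safeguarded version with guaranteed rate $\gamma$. The fixed-point algorithm of OpenAI, described by Fearnley (2026), approximates the optimal value in polynomial time, while exact threshold comparison for polyhedral s-rectangular sets is PosSLP-complete (Suilen and Pérez, 2026). These results concern other methods and the complexity of the problem. Ours determines the behavior of policy iteration itself.

## 3 Robust Markov Decision Processes

There are $S$ states, $A$ actions, reward vectors $r_{s,a}\in\mathbb R^S$, and a discount factor $\gamma\in(0,1)$. Given nominal probabilities $\bar p_{s,a}\in\Delta^S$, positive weights $w_{s,a}\in\mathbb R^S$ and budgets $\kappa_s\ge0$, the ambiguity set of state $s$ is

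$$
\mathcal P_s=\Big\{p\in(\Delta^S)^A:\ \sum_a\|p_a-\bar p_{s,a}\|_{1,w_{s,a}}\le\kappa_s\Big\}.
$$

We call $\tau\in(0,1]$ a *mass bound* if

$$
\tau\ \ge\ \min\Big\{1,\ \frac{\kappa_s}{2\min_{a,s'}w_{s,a,s'}}\Big\}\qquad\text{for every } s.
$$

For $d\in\mathbb R^A_+$ and $v\in\mathbb R^S$, let

$$
F_s(d,v)=\min_{p\in\mathcal P_s}\sum_a d_a\,p_a^\top(r_{s,a}+\gamma v).
$$

The Bellman update of a policy $\pi\in(\Delta^A)^S$ is $(\mathfrak L_\pi v)_s=F_s(\pi_s,v)$. The optimality operator is $(\mathfrak Lv)_s=\max_{d\in\Delta^A}F_s(d,v)$. Both operators are monotone, and adding $c\mathbf 1$ to the argument adds $\gamma c\mathbf 1$ to the result. Hence they are $\gamma$-contractions. Their fixed points are the robust value $v_\pi$ and the optimal value $v^\star\ge v_\pi$. We set $\mathfrak L_\pi^\infty v=v_\pi$.

A policy $\pi$ is *greedy* for $v$ if $\mathfrak L_\pi v=\mathfrak Lv$. A vector $x$ is a *subsolution* if $x\le\mathfrak Lx$. If $\pi$ is greedy for a subsolution $x$, then monotonicity and contraction give

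$$
x\le\mathfrak L_\pi x\le\mathfrak L_\pi^2x\le\dots\le v_\pi\le v^\star,
\qquad
\|v^\star-\mathfrak L_\pi^mx\|\le\gamma\|v^\star-x\|\quad(1\le m\le\infty). \tag{2}
$$

Nature's problem splits into a division of the budget and a response to each action (Ho et al., 2020):

$$
F_s(d,v)=\min\Big\{\sum_ad_a\,q_{s,a}(\xi_a;v):\ \xi\in\mathbb R^A_+,\ \sum_a\xi_a\le\kappa_s\Big\}. \tag{3}
$$

Here the *response function*

$$
q_{s,a}(\xi;v)=\min\big\{p^\top(r_{s,a}+\gamma v):\ p\in\Delta^S,\ \|p-\bar p_{s,a}\|_{1,w_{s,a}}\le\xi\big\}
$$

is convex, non-increasing and piecewise affine in $\xi$.

## 4 Convergence Rate of Partial Policy Iteration

We analyze PPI and RMPI together.

> **Algorithm 1.** Choose any $v^0\in\mathbb R^S$ and $m\in\{1,2,\dots,\infty\}$. For $k=1,2,\dots$:
>
> 1. *Improvement.* Choose any $\pi^k$ that is greedy for $v^{k-1}$.
> 2. *Evaluation.* If $m=\infty$ (PPI), choose any $v^k$ with $\|\mathfrak L_{\pi^k}v^k-v^k\|\le(1-\gamma)\epsilon_k$. If $m<\infty$ (RMPI), set $v^k=\mathfrak L_{\pi^k}^mv^{k-1}$.

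PPI with all tolerances zero is exact robust policy iteration. For RMPI we set $\epsilon_k=0$ for $k\ge1$. In both cases, $\epsilon_0=H\|\mathfrak Lv^0-v^0\|$ measures the initial error.

With $\rho_\infty=\rho$, the rates in (1) satisfy

$$
\rho_0=1,\qquad \rho_{j+1}=\gamma\tau+\gamma(1-\tau)\rho_j,\qquad \rho\le\rho_m\le\gamma\quad(m\ge1). \tag{4}
$$

**Theorem 4.1.** *Let $\tau$ be a mass bound. Every run of Algorithm 1 satisfies, for all $k\ge1$,*

$$
\|v^\star-v_{\pi^k}\|\ \le\ 4\,\gamma^K\rho_m^{\,k-K}\sum_{j\ge0}\frac{\epsilon_j}{\rho_m^{\,j}},
\qquad
K=5S^2A^2\Big(1+2H\ln\frac{160\,S^2A^3H}{\gamma\tau}\Big).
$$

For RMPI the sum is just $\epsilon_0$. For PPI it is finite if $\epsilon_{k+1}\le\rho^c\epsilon_k$ for some $c>1$. Since $1/(1-\rho)=1+\gamma\tau H$, PPI then reaches precision $\delta$, measured relative to this sum, within

$$
K+(1+\gamma\tau H)\ln(4/\delta)
$$

iterations, rounded up. With the rate $\gamma$, the coefficient of the logarithm is of order $H$.

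Some delay is unavoidable. On a nominal chain with a single rewarding state at its end, policy iteration can correct just one state per iteration. It then converges at the rate $\gamma$ for about $S$ iterations.

The proof of Theorem 4.1 is completed in Section 6.2. We begin with a standard shift that turns the iterates into subsolutions.

**Lemma 4.2.** *There are subsolutions $x^0,x^1,\dots$ such that $\|v^\star-x^0\|\le2\epsilon_0$ and, for $k\ge1$, the policy $\pi^k$ is greedy for $x^{k-1}$ and $x^k\ge\mathfrak L^m_{\pi^k}x^{k-1}-2\epsilon_k\mathbf 1$.*

*Proof.* Each $x^k$ will differ from $v^k$ by a multiple of $\mathbf 1$, which does not change the greedy policies.

Let $x^0=v^0-\epsilon_0\mathbf 1$. Then $\mathfrak Lx^0=\mathfrak Lv^0-\gamma\epsilon_0\mathbf 1\ge x^0$. Contraction gives $\|v^\star-v^0\|\le\epsilon_0$.

For PPI, let $x^k=v^k-\epsilon_k\mathbf 1$. The same argument with $\mathfrak L_{\pi^k}$ in place of $\mathfrak L$ gives $x^k\le\mathfrak L_{\pi^k}x^k\le\mathfrak Lx^k$ and $x^k\ge v_{\pi^k}-2\epsilon_k\mathbf 1$.

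For RMPI, let $x^k=\mathfrak L^m_{\pi^k}x^{k-1}=v^k-\gamma^{mk}\epsilon_0\mathbf 1$. This is a subsolution by (2) and induction. ∎

The usual analysis compares the greedy policy with an optimal policy and discards the gain from evaluation. The next proposition keeps this gain. It needs a comparison policy $\tilde\pi$ that is nearly optimal and that reacts to an increase of the values in nearly the same way as the greedy policy.

**Proposition 4.3.** *Let $\pi$ be greedy for a subsolution $x$ with $\|v^\star-x\|\le t$. Suppose that a policy $\tilde\pi$ and numbers $\tau\in(0,1]$ and $\eta\ge0$ satisfy*

$$
(v^\star-\mathfrak L_{\tilde\pi}v^\star)+(\mathfrak L_{\tilde\pi}y-\mathfrak L_{\tilde\pi}x)-(\mathfrak L_\pi y-\mathfrak L_\pi x)\ \le\ (\gamma\tau\|y-x\|+\eta)\,\mathbf 1 \tag{5}
$$

*for all $y$ with $x\le y\le v^\star$. Then, for $1\le m\le\infty$,*

$$
\|v^\star-\mathfrak L_\pi^mx\|\le\rho_m\,t+\frac{\eta}{1-\gamma+\gamma\tau}.
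$$

*Proof.* Let $G_j=\|v^\star-\mathfrak L_\pi^jx\|$, so that $G_j\le t$ by (2). We apply (5) to the truncated vector

$$
y=\max\{x,\ v^\star-G_j\mathbf 1\}.
$$

It satisfies $x\le y\le\mathfrak L_\pi^jx\le v^\star$, as well as $\|y-x\|\le t-G_j$ and $\|v^\star-y\|\le G_j$. Therefore

$$
\begin{aligned}
\mathfrak L_\pi^{j+1}x&\ge\mathfrak L_\pi y&&\text{by monotonicity}\\
&\ge\mathfrak L_{\tilde\pi}x+(\mathfrak L_\pi y-\mathfrak L_\pi x)&&\text{since $\pi$ is greedy for $x$}\\
&\ge v^\star+(\mathfrak L_{\tilde\pi}y-\mathfrak L_{\tilde\pi}v^\star)-\big(\gamma\tau(t-G_j)+\eta\big)\mathbf 1&&\text{by (5)}\\
&\ge v^\star-\big(\gamma G_j+\gamma\tau(t-G_j)+\eta\big)\mathbf 1&&\text{by contraction.}
\end{aligned}
$$

Thus $G_{j+1}\le\gamma\tau t+\gamma(1-\tau)G_j+\eta$. Induction with (4) proves the claim for finite $m$, and letting $m\to\infty$ proves the remaining case. ∎

## 5 Comparing Two Policies: Nature's Response

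This section bounds the difference of the last two terms on the left of (5). Two points of an $L_1$-ball can be $2\tau$ apart in total variation. Worst-case responses to the same values can be chosen at most $\tau$ apart, because a state that has donated nominal mass never regains it as the budget grows. This factor of two is needed for the exact rate.

Fix a state, an action and a vector $z=r_{s,a}+\gamma v$, and drop the subscripts. Thus $q(\xi)$ is the minimum of $z^\top p$ over $p\in\Delta^S$ with $\|p-\bar p\|_{1,w}\le\xi$.

**Lemma 5.1.**

*(i) There are at most $2S$ points of $[0,\kappa]$, including both endpoints, between which $q$ is affine. We call them knots.*

*(ii) Any two budgets $\xi,\xi'\in[0,\kappa]$ have minimizers $p,p'$ with $\mathrm{TV}(p,p')\le\tau$.*

Part (i) and the dual function below appear in an equivalent form in Ho et al. (2026). We derive them again because part (ii) needs the primal solutions.

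*Proof.* For $\lambda\ge0$, define

$$
\phi(\lambda)=\min_i(z_i+\lambda w_i),\qquad
\psi_j(\lambda)=z_j-\lambda w_j-\phi(\lambda),\qquad
\Phi(\lambda)=z^\top\bar p-\sum_j\bar p_j\max\{\psi_j(\lambda),0\}.
$$

For $p\in\Delta^S$, let $b^+$ and $b^-$ be the positive and negative parts of $p-\bar p$. They have equal mass, and $b^-\le\bar p$. Hence

$$
z^\top p+\lambda\|p-\bar p\|_{1,w}\ \ge\ z^\top\bar p-\sum_jb^-_j\psi_j(\lambda)\ \ge\ \Phi(\lambda),
$$

which gives

$$
q(\xi)\ge\Phi(\lambda)-\lambda\xi\qquad\text{for all }\lambda\ge0. \tag{6}
$$

The concave function $\phi$ has at most $S-1$ breakpoints. Each $\psi_j$ decreases strictly to $-\infty$, and it has no positive zero when $z_j$ is minimal. These breakpoints and zeros cut $(0,\infty)$ into $L\le2S-1$ open intervals, which we label $I_1,\dots,I_L$ from right to left.

On $I_l$, a fixed *receiver* $i_l$ attains $\phi$, and the set of *donors* $\mathcal D_l=\{j:\psi_j>0\}$ is constant. We have $\emptyset=\mathcal D_1\subseteq\dots\subseteq\mathcal D_L$, and $w_{i_l}$ is non-decreasing in $l$ by concavity of $\phi$.

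Let $b_l^-$ equal $\bar p$ on $\mathcal D_l$ and zero elsewhere. Let $b_l^+$ place the same total mass on $i_l$. Set

$$
p^l=\bar p+b_l^+-b_l^-,\qquad \xi_l=w^\top(b_l^++b_l^-).
$$

Then $0=\xi_1\le\dots\le\xi_L$, and $z^\top p^l+\lambda\xi_l=\Phi(\lambda)$ on the closure of $I_l$.

For a convex combination $\xi$ of $\xi_l$ and $\xi_{l+1}$, define $b^\pm(\xi)$ and $p(\xi)$ by the same combination. The vector $p(\xi)$ is feasible for the budget $\xi$. It attains (6) at the common endpoint of $I_l$ and $I_{l+1}$, so it is optimal. For $\xi>\xi_L$, we use $b_L^\pm$ and $p^L$, which attains (6) at $\lambda=0$. Thus $\kappa$ and the points $\xi_l\le\kappa$ serve as knots, proving (i).

For (ii), let $\xi<\xi'$. The donor sets are nested, so $b^-(\xi)\le b^-(\xi')$. It follows that

$$
p(\xi')-p(\xi)\le b^+(\xi').
$$

The vectors $b^+(\xi')$ and $b^-(\xi')$ have the same mass, which is at most one, and their total weight is at most $\kappa$. This mass is therefore at most $\tau$. ∎

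**Proposition 5.2.** *For every state $s$, all $d,\tilde d\in\Delta^A$ and all $x\le y$,*

$$
\big[F_s(\tilde d,y)-F_s(\tilde d,x)\big]-\big[F_s(d,y)-F_s(d,x)\big]\ \le\ \gamma\big(\tau+\mathrm{TV}(d,\tilde d)\big)\|y-x\|.
$$

*Proof.* Let $h=\gamma(y-x)\ge0$ and $\delta_a(\xi)=q_{s,a}(\xi;y)-q_{s,a}(\xi;x)\in[0,\|h\|]$.

The function $c\mapsto q_{s,a}(\xi;x+c(y-x))$ is concave and piecewise affine. Wherever it is differentiable, its derivative is $h^\top p$ for every minimizer $p$. By Lemma 5.1(ii), the derivatives for two budgets differ by at most $\tau\|h\|$ at all but finitely many $c$. Integrating over $c\in[0,1]$ gives

$$
|\delta_a(\xi)-\delta_a(\xi')|\le\tau\|h\|\qquad\text{for }\xi,\xi'\in[0,\kappa_s].
$$

In (3), let $\tilde\xi$ be optimal for $(\tilde d,x)$ and let $\xi$ be optimal for $(d,y)$. The first bracket is at most $\sum_a\tilde d_a\delta_a(\tilde\xi_a)$, and the second is at least $\sum_ad_a\delta_a(\xi_a)$. Their difference is at most

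$$
\sum_a(\tilde d_a-d_a)\,\delta_a(\tilde\xi_a)+\sum_ad_a\big(\delta_a(\tilde\xi_a)-\delta_a(\xi_a)\big)\ \le\ \big(\mathrm{TV}(d,\tilde d)+\tau\big)\|h\|.\qquad∎
$$

## 6 Comparing Two Policies: The Agent's Choice

It remains to find a comparison policy that is close to the greedy policy and much closer to optimal. Compactness provides one eventually, but says nothing about when. We show that one exists unless the current gap is near one of polynomially many numbers.

### 6.1 Rounding the Greedy Policy

Fix a state $s$, and write $u=v^\star_s$, $\kappa=\kappa_s$ and $q_a=q_{s,a}(\cdot\,;v^\star)$. The *regret* of $d\in\mathbb R^A_+$ is

$$
R_s(d)=u\,\mathbf 1^\top d-F_s(d,v^\star).
$$

It is positively homogeneous, and $R_s(\pi_s)=(v^\star-\mathfrak L_\pi v^\star)_s$.

**Proposition 6.1.** *There is a set $\mathcal C_s$ of at most $5SA^2$ positive numbers with the following property. Let $T>0$ and $0<\theta\le1/(6A)$, and suppose that $\mathcal C_s$ does not meet the interval $(\theta T,\,T/\theta)$. Then for every $d\in\Delta^A$ with $R_s(d)\le T$ there is $\tilde d\in\Delta^A$ with*

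$$
\mathrm{TV}(d,\tilde d)\le3A\theta\qquad\text{and}\qquad R_s(\tilde d)\le5A\theta\,T.
$$

The proof uses the fact that the actions interact only through one multiplier, the price of the budget. Each knot gives an approximate linear relation between this price and one action probability. We enforce exactly the relations of knots whose values are far from $u$, and we lower the price until the other knots are harmless.

*Proof.* **Step 1: a formula for the regret.** By the minimax theorem applied to (3), some feasible division of the budget has $q_a(\xi_a)\le u$ for all $a$. Hence

$$
\xi_a^\star=\min\{\xi\ge0:q_a(\xi)\le u\}\qquad\text{satisfies}\qquad\beta_0:=\kappa-\sum_a\xi_a^\star\ge0.
$$

Linear programming duality for the budget constraint in (3) gives

$$
R_s(d)=\min_{\lambda\ge0}\Big\{\beta_0\lambda+\sum_ag_a(d_a,\lambda)\Big\},
\qquad
g_a(d_a,\lambda)=\max_{0\le\xi\le\kappa}\big\{d_a(u-q_a(\xi))-\lambda(\xi-\xi^\star_a)\big\}. \tag{7}
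$$

Taking $\xi=\xi_a^\star$ shows that $g_a\ge0$. The maximum is attained at a knot, and knots with $q_a(\xi)=u$ contribute at most zero. For every other knot $\xi$, put

$$
\alpha=|q_a(\xi)-u|,\qquad\beta=|\xi-\xi_a^\star|,\qquad\mu=\beta/\alpha.
$$

There are two kinds of such knots.

- A *low* knot has $q_a(\xi)<u$. Then $\xi\ge\xi_a^\star$, and it contributes $\alpha(d_a-\mu\lambda)$.
- A *high* knot has $q_a(\xi)>u$. Then $\xi<\xi_a^\star$, and it contributes $\alpha(\mu\lambda-d_a)$.

If action $a$ has a high knot, then $q_a(\xi_a^\star)=u$. Convexity of $q_a$ then shows that the value $\mu$ of each of its high knots is at most that of each of its low knots.

**Step 2: the critical numbers.** For any $T>0$, call a low or high knot *far* if $\alpha\ge T$, and *near* otherwise. Define:

- $\mu_a^-$ as the largest $\mu$ of a far high knot of $a$, or $0$ if there is none;
- $\mu_a^+$ as the smallest $\mu$ of a far low knot of $a$, or $\infty$ if there is none;
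- $B$ as the maximum of $\beta_0$ and the values $\beta$ of the near high knots of all actions.

Step 1 gives $\mu_a^-\le\mu_a^+$. When $\mu_a^+=\infty$, we read every product $\mu_a^+\lambda$ as $\infty$.

Let $\mathcal C_s$ consist of all values $\alpha$, together with all ratios $B/\mu_a^+$ with $B>0$ and $0<\mu_a^+<\infty$ that occur for some $T$. There are at most $2SA$ knots, so at most $2SA+1$ divisions into near and far occur. Hence

$$
|\mathcal C_s|\le2SA+A(2SA+1)\le5SA^2.
$$

**Step 3: rounding.** Take $T$, $\theta$ and $d$ as in the statement. Far knots have $\alpha\ge T/\theta$, and near knots have $\alpha\le\theta T$. Let $\lambda$ attain the minimum in (7). Every summand there is nonnegative and hence at most $T$. The far knots, the near high knots and the term $\beta_0\lambda$ therefore give

$$
\mu_a^-\lambda-\theta\le d_a\le\mu_a^+\lambda+\theta
\qquad\text{and}\qquad
B\lambda\le2T. \tag{8}
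$$

Set $\tilde\lambda=\lambda$ if $B\lambda\le\theta T$, and $\tilde\lambda=\theta T/B$ otherwise. Let $e_a$ be the point of $[\mu_a^-\tilde\lambda,\ \mu_a^+\tilde\lambda]$ nearest to $d_a$. We claim that $|e_a-d_a|\le3\theta$.

Since $\tilde\lambda\le\lambda$, (8) gives $e_a\le d_a+\theta$. Now suppose that $e_a<d_a$, so that $e_a=\mu_a^+\tilde\lambda<1$. If $\tilde\lambda=\lambda$ or $\mu_a^+=0$, then (8) gives $d_a-e_a\le\theta$.

In the remaining case, $B/\mu_a^+$ belongs to $\mathcal C_s$. The inequality $e_a=\theta T\mu_a^+/B<1$ says that this ratio exceeds $\theta T$, so it is at least $T/\theta$. Then (8) yields

$$
d_a\le\mu_a^+\lambda+\theta\le2T\mu_a^+/B+\theta\le3\theta.
$$

This proves the claim. In particular, $\|e-d\|_1\le3A\theta\le1/2$.

**Step 4: the regret after rounding.** Evaluate the objective in (7) at $(e,\tilde\lambda)$. Far knots contribute at most zero, by the choice of $e$. A near low knot of action $a$ contributes at most $\theta Te_a$. A near high knot contributes at most $B\tilde\lambda\le\theta T$, and the same bound holds for $\beta_0\tilde\lambda$. Thus

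$$
R_s(e)\le\theta T\,(\mathbf 1^\top e+A+1).
$$

Let $\tilde d=e/\mathbf 1^\top e$. Since $\mathbf 1^\top e\ge1/2$, homogeneity gives $R_s(\tilde d)\le(2A+3)\theta T\le5A\theta T$. Finally,

$$
\|\tilde d-d\|_1\le|1-\mathbf 1^\top e|+\|e-d\|_1\le6A\theta.\qquad∎
$$

### 6.2 Complexity Analysis

*Proof of Theorem 4.1.* Let $\mathcal C=\bigcup_s\mathcal C_s$, or $\mathcal C=\{1\}$ if this union is empty. It has at most $N=5S^2A^2$ elements. Define

$$
\theta(T)=\max_{c\in\mathcal C}\min\{c/T,\ T/c\},\qquad\theta_0=\frac{\gamma\tau}{32ANH}\le\frac1{6A}.
$$

No element of $\mathcal C$ lies strictly between $\theta(T)\,T$ and $T/\theta(T)$.

**Step 1: one iteration.** Let $\pi$ be greedy for a subsolution $x$ with $t=\|v^\star-x\|\le T$, and suppose that $\theta=\theta(T)\le\theta_0$. Since $\mathfrak L_\pi v^\star\ge\mathfrak L_\pi x\ge x$, we have $R_s(\pi_s)\le T$ for all $s$. Apply Proposition 6.1 in each state to obtain a policy $\tilde\pi$.

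By Proposition 5.2, condition (5) holds with $\eta=5A\theta T+3A\theta T$. Proposition 4.3 and the bound $1/(1-\gamma+\gamma\tau)\le\rho_m/(\gamma\tau)$ now give

$$
\|v^\star-\mathfrak L_\pi^mx\|\le\rho_m\,t+\rho_m\,\frac{8A\,\theta(T)}{\gamma\tau}\,T. \tag{9}
$$

**Step 2: an envelope for the errors.** Let $T_0=2\sum_{j\ge0}\rho_m^{-j}\epsilon_j$. The theorem is trivial if $T_0$ is zero or infinite. Otherwise, call $k$ *slow* if $\theta(T_k)>\theta_0$, and define $T_{k+1}=c_kT_k$ with

$$
c_k=\begin{cases}\gamma&\text{if $k$ is slow,}\\[2pt]
\min\Big\{\gamma,\ \rho_m\Big(1+\dfrac{8A\,\theta(T_k)}{\gamma\tau}\Big)\Big\}&\text{otherwise.}\end{cases}
$$

Take $x^k$ from Lemma 4.2. Put $t_k=\|v^\star-x^k\|$ and $U_k=2\sum_{j>k}\rho_m^{k-j}\epsilon_j$. We prove by induction that $t_k+U_k\le T_k$. For $k=0$ this follows from $t_0\le2\epsilon_0$.

Let $G=\|v^\star-\mathfrak L^m_{\pi^{k+1}}x^k\|$. Using (2) and $\rho_m\le\gamma$ when $c_k=\gamma$, and using (9) otherwise, we obtain

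$$
G+\rho_mU_k\le c_kT_k=T_{k+1}.
$$

Since $t_{k+1}\le G+2\epsilon_{k+1}$ and $\rho_mU_k=2\epsilon_{k+1}+U_{k+1}$, the induction closes. By (2), we also have

$$
\|v^\star-v_{\pi^{k+1}}\|\le G\le T_{k+1}.
$$

**Step 3: counting.** The envelope satisfies $T_{k+1}\le\gamma T_k$. For a fixed $c\in\mathcal C$, at most $1+2H\ln(1/\theta_0)$ indices therefore have $T_k\in(\theta_0c,\,c/\theta_0)$. So the number of slow indices is at most

$$
N\big(1+2H\ln(1/\theta_0)\big)=K.
$$

Over the other indices, the numbers $\min\{c/T_k,\,T_k/c\}$ are dominated by two geometric series with first term $\theta_0$ and ratio $\gamma$. The sum of $\theta(T_k)$ over these indices is thus at most $2NH\theta_0$. Consequently,

$$
T_k\le T_0\,\rho_m^k\Big(\frac{\gamma}{\rho_m}\Big)^K\exp\Big(\frac{16ANH\theta_0}{\gamma\tau}\Big)\le2\,T_0\,\gamma^K\rho_m^{k-K}.\qquad∎
$$

The theorem also holds when nature is confined to the support of the nominal probabilities, as in the experiments of Ho et al. (2020). It suffices to apply Lemma 5.1 on that support.

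## 7 Tightness of the Rate

### 7.1 A Three-State Instance

Fix $\gamma\in(0,1)$, $\tau\in(0,1]$ and $M>1/(\gamma\tau)$. All weights are one and all budgets are $2\tau$. The nominal transitions are deterministic, and the rewards do not depend on the next state.

| State | Action | Reward | Nominal next state |
|---|---|---|---|
| 1 | 1 | $1-\gamma$ | 1 |
| 1 | 2 | $-\gamma(1-\tau)M$ | 2 |
| 2 | any | $M$ | 3 |
| 3 | any | $0$ | 3 |

As in the Big Match (Blackwell and Ferguson, 1968), the agent uses a rarely played action that ends the game. This action absorbs almost all of nature's budget in equilibrium. After a small error in its probability, nature moves the whole budget to the other action.

**Theorem 7.1.** *Define $\sigma_0=1$ and*

$$
\sigma_{j+1}=\frac{M}{M+1}\Big(\gamma\tau-\frac1M+\gamma(1-\tau)\sigma_j\Big),
\qquad
\sigma_\infty=\lim_j\sigma_j=\frac{\gamma\tau M-1}{(1-\gamma+\gamma\tau)M+1}.
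$$

*Start Algorithm 1 at $v^0=(0,M,0)$, with exact evaluation if $m=\infty$. Then $v_1^\star>0$, and for every $k\ge1$,*

$$
\|v^\star-v_{\pi^k}\|\ge\sigma_\infty\,\sigma_m^{k-1}\,v_1^\star.
$$

*Moreover, $\sigma_m\to\rho_m$ as $M\to\infty$.*

*Proof.* Identify $y\in[0,1]$ with the vector $(y,M,0)$. State 3 has the smallest value, so all Bellman updates preserve the last two components.

In state 1, nature moves a mass $h\in[0,\tau]$ to state 3 under action 1, and a mass $\tau-h$ under action 2. The two actions are then worth $1-\gamma+\gamma(1-h)y$ and $\gamma hM$. Minimizing over $h$ gives

$$
F_1(d,y)=d_1(1-\gamma+\gamma y)+\gamma\tau\min\{0,\ d_2M-d_1y\}.
$$

Fix $x\in[0,1]$ and regard $F_1(d,x)$ as a function of $d_2=1-d_1$. Its slope is $\gamma\tau(M+x)-(1-\gamma+\gamma x)>0$ before the kink, and it is negative after the kink. The greedy distribution is therefore unique, with

$$
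d_1=\frac{M}{M+x},\qquad\mathfrak Lx=\frac{M(1-\gamma+\gamma x)}{M+x}. \tag{10}
$$

Hence $u=v_1^\star$ is the root in $(0,1)$ of $u^2=M(1-\gamma)(1-u)$, and every $x\in[0,u]$ is a subsolution.

Let $\pi$ be greedy for such an $x$. For $y\in[x,u]$,

$$
\mathfrak L_\pi y=d_1\big(1-\gamma+\gamma\tau x+\gamma(1-\tau)y\big).
$$

Substituting $1-\gamma=(1-\gamma)u+u^2/M$ yields

$$
u-\mathfrak L_\pi y=\frac{M}{M+x}\Big[\Big(\gamma\tau-\frac uM\Big)(u-x)+\gamma(1-\tau)(u-y)\Big].
$$

The iterates $\mathfrak L_\pi^jx$ stay in $[x,u]$ by (2). Since $x,u\le1$, induction on $j$ and passage to the limit give

$$
u-\mathfrak L_\pi^jx\ge\sigma_j\,(u-x)\qquad(0\le j\le\infty). \tag{11}
$$

Apply (11) with $j=m$ to the first $k-1$ iterations, and with $j=\infty$ to the policy $\pi^k$. The last claim follows by comparing the recursion for $\sigma_j$ with (4), and $\sigma_\infty$ with (1). ∎

### 7.2 Results and Discussion

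Define the *worst-case rate* as the supremum of $\limsup_k\|v^\star-v_{\pi^k}\|^{1/k}$ over all runs on all RMDPs with discount factor $\gamma$ and mass bound $\tau$.

**Corollary 7.2.** *The worst-case rate is exactly:*

- *$\rho$ for robust policy iteration;*
- *$\rho_m$ for RMPI with $m$ evaluation steps;*
- *$\max\{\rho,\nu\}$ for PPI with tolerances $\epsilon_k=\nu^k$, $k\ge1$, where $0<\nu<\gamma$.*

*Proof.* The first two claims combine Theorems 4.1 and 7.1.

For the upper bound in the third claim, Theorem 4.1 applies directly if $\nu<\rho$. Otherwise, increase the mass bound until $\rho$ is just above $\nu$. This is possible because $\rho$ increases continuously to $\gamma$ as $\tau\to1$.

Exact evaluation is an admissible run of PPI, so the rate is at least $\rho$. On the three-state instance it is also admissible to subtract $(1-\gamma)\epsilon_k$ from the first component of $v_{\pi^k}$. The result remains in $[0,u]$, since that component is at least $\mathfrak L0=1-\gamma$. By (11), the next policy has a gap of at least $\sigma_\infty(1-\gamma)\nu^k$. ∎

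Bernoulli's inequality gives $1/\rho=1+\frac1\tau(\frac1\gamma-1)\le\gamma^{-1/\tau}$. In the worst case, one exact policy iteration is thus worth at most $1/\tau$ value iterations, and this factor is approached as $\gamma\to1$.

The formula also shows how partial the evaluation can be. Since

$$
1-\rho_m=(1-\rho)\big(1-\gamma^m(1-\tau)^m\big),
$$

any $m\ge3/(1-\gamma+\gamma\tau)$ obtains 95% of the worst-case progress of exact evaluation. Table 1 lists the rates for the discount factor and the s-rectangular budgets used by Ho et al. (2020). Particular instances can converge faster.

| Unweighted budget | $m=1$ | $m=10$ | $m=100$ | $m=1000$ | $m=\infty$ |
|---|---|---|---|---|---|
| $\kappa\to0$ | 0.9950 | 0.9511 | 0.6058 | 0.0067 | 0 |
| $\kappa=0.1$ | 0.9950 | 0.9607 | 0.9090 | 0.9087 | 0.9087 |
| $\kappa=1$ | 0.9950 | 0.9901 | 0.9900 | 0.9900 | 0.9900 |

*Table 1: Worst-case rates $\rho_m$ for $\gamma=0.995$.*

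One might hope that the strongly polynomial iteration bounds for sa-rectangular sets survive when the optimal policy happens to be deterministic. They do not.

**Corollary 7.3.** *Fix rational $\gamma$ and $\tau$. For every $n$ there is a rational instance with three states and three actions such that the optimal choice in the only decision state is unique and deterministic, and robust policy iteration does not find it in $n$ iterations.*

*Proof.* Take $M$ rational, and let $x_0,\dots,x_{n-1}<u$ be the first components of the iterates in Theorem 7.1 with $m=\infty$. For the operator in (10), the function

$$
\mathfrak Lx-\gamma x=\frac{M(1-\gamma)-\gamma x^2}{M+x}
$$

is strictly decreasing on $[0,1]$ and equals $(1-\gamma)u$ at $u$. Hence there is a rational $\bar u\in(u,1)$ with $(1-\gamma)\bar u+\gamma x_k<\mathfrak Lx_k$ for all $k<n$.

Add a third action in state 1 whose nominal transition stays there. It pays $(1-\gamma)\bar u$ for staying and $1$ for any other transition. For $y\in[0,1]$, nature cannot lower its value $(1-\gamma)\bar u+\gamma y$.

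By homogeneity, mixing in this action averages its value with that of a distribution over the first two actions. The first $n$ greedy policies therefore ignore it. On the other hand, $\mathfrak L\bar u<\bar u$ for the operator in (10). The new optimal value is thus $\bar u$, and only the third action attains it. ∎

## 8 Conclusion

On s-rectangular $L_1$-robust MDPs, the budget determines where policy iteration lies between Newton's method and value iteration. In the worst case, the horizon $H$ in the cost of each additional digit of accuracy is replaced by $1+\gamma\tau H$, and more accurate evaluation cannot reduce it further.

The rate is exact, but we do not claim that the delay $K$ is. It remains open whether its factor $S^2A^2$ can be lowered to the factor $SA$ known for sa-rectangular sets. It is also open whether a polynomial delay holds for polyhedral sets in which many constraints couple the actions.

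## Appendix A. Other Ambiguity Sets

Let each $\mathcal P_s\subseteq(\Delta^S)^A$ now be any nonempty compact convex set. Lemma 4.2 and Proposition 4.3 remain valid, since they use only monotonicity and the shift property of the Bellman operators.

We consider RMPI or exact policy iteration, so that $x^k=\mathfrak L^m_{\pi^k}x^{k-1}$. The error $t_k=\|v^\star-x^k\|$ bounds the gap of $\pi^k$ and satisfies $t_{k+1}\le\gamma t_k$. We write $\rho_m(\tau)$ for the rate in (1).

Call $d\in\Delta^A$ *optimal* in $s$ if $R_s(d)=0$. A *best response* to $d$ is a minimizer in $F_s(d,v^\star)$. Let $\tau^\star$ be the supremum of $\mathrm{TV}(\sum_ad_ap_a,\ \sum_ad_ap'_a)$ over all states, all optimal $d$, and all best responses $p,p'$ to $d$.

**Theorem A.1.**

*(i) We have $t_{k+1}\le(\rho_m(\tau^\star)+o(1))\,t_k$. In particular, robust policy iteration converges superlinearly if every optimal action distribution has a unique best response.*

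*(ii) Suppose that $\mathcal P_s=\{p:\sum_aD_{s,a}(p_a)\le\kappa_s\}$, where $\kappa_s>0$ and each $D_{s,a}:\Delta^S\to[0,\infty]$ is convex, lower semicontinuous and zero at $\bar p_{s,a}$. Let $\tau\in(0,1]$ bound $\mathrm{TV}(p_a,p_a')$ for all $s$, $a$ and $p,p'\in\mathcal P_s$. Then, for every $\zeta\in(0,1)$, all but*

$$
O\big(SA^4H^3\zeta^{-2}\ln(4AH/\zeta)\big)
$$

*iterations satisfy $t_{k+1}\le(\rho_m(\tau)+\zeta)\,t_k$.*

Part (ii) covers the norm and divergence sets of Ho et al. (2026).

*Proof.* Let $x\le y$, let $\tilde p$ attain $F_s(\tilde d,x)$, and let $p$ attain $F_s(d,y)$. Using $\tilde p$ as a feasible point at $y$, and $p$ as a feasible point at $x$, gives

$$
\big[F_s(\tilde d,y)-F_s(\tilde d,x)\big]-\big[F_s(d,y)-F_s(d,x)\big]
\le\gamma\,\mathrm{TV}\Big(\sum_a\tilde d_a\tilde p_a,\ \sum_ad_ap_a\Big)\|y-x\|. \tag{12}
$$

(i) The claim follows from (2) if $\tau^\star=1$, so fix $\tau\in(\tau^\star,1]$. Let $d$ be greedy for $x$ in state $s$, and let $\tilde d$ be an optimal distribution nearest to $d$. We claim that the total variation in (12) is at most $\tau$ whenever $x\le y\le v^\star$ and $\|v^\star-x\|$ is small enough.

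Otherwise, there is a sequence of violations in a fixed state with $x,y\to v^\star$. Pass to a subsequence along which $d$, $p$ and $\tilde p$ converge. By continuity of $F_s$, the limit of $d$ is optimal, and hence it is also the limit of $\tilde d$. The limits of $p$ and $\tilde p$ are best responses to it. This contradicts $\tau>\tau^\star$.

Thus (5) holds with $\eta=0$ for all large $k$. Apply Proposition 4.3 and let $\tau\downarrow\tau^\star$.

(ii) Fix a state, and define $q_a$ with $D_{s,a}$ in place of the weighted norm. By the minimax theorem and monotonicity of $q_a$, some $\xi^\star\ge0$ has $\sum_a\xi_a^\star=\kappa$ and $q_a(\xi_a^\star)\le u$ for all $a$. By Slater's condition, (7) holds for this $\xi^\star$ with $\beta_0=0$. Each $g_a$ is nonnegative and jointly convex.

Let $\theta=\zeta/(4AH)$, and divide $[0,1]$ into $n=\lceil2AH/\zeta\rceil$ equal closed cells. For an action $a$ and a cell $J$, the set

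$$
I_{a,J}(t)=\{\lambda\ge0:\ g_a(e,\lambda)\le t\text{ for some }e\in J\}
$$

is an interval that grows with $t$. For each pair $(a,J),(a',J')$, including equal ones, define its *threshold* as the infimum of the $t>0$ for which the two intervals meet. Over all states there are at most $S(An)^2$ thresholds.

Suppose that $t=t_k>0$ and that no threshold lies in $[\theta t,t]$. The greedy distribution $d$ has $R_s(d)\le t$. Choose cells $J_a\ni d_a$. The minimizer in (7) lies in every $I_{a,J_a}(t)$, so the thresholds of these pairs are at most $t$, and hence below $\theta t$.

The intervals $I_{a,J_a}(\theta t)$ therefore meet pairwise. By Helly's theorem on the line, they have a common point. This gives $e\ge0$ with $\|e-d\|_1\le A/n\le1/2$ and $R_s(e)\le A\theta t$. Normalizing $e$ yields $\tilde d$ with $\mathrm{TV}(d,\tilde d)\le A/n$ and $R_s(\tilde d)\le2A\theta t$.

The total variation in (12) is at most $\tau+A/n$. So (5) holds with $\eta=(2A\theta+A/n)\,t\le\zeta t/H$, and Proposition 4.3 gives the stated contraction. Each threshold lies in $[\theta t_k,t_k]$ for at most $1+H\ln(1/\theta)$ indices with $t_k>0$, which gives the count. ∎
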